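# A Compactness Dichotomy for Bayesian Leave-One-Out Model Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling and fast surrogates have made leave-one-out cross-validation (LOO) affordable for large data. We determine when LOO itself recovers predictive performance, for i.i.d. observations and integrable log-likelihoods whose likelihood ratios have an integrable envelope. If the log-likelihoods are totally bounded in $L^1$ of the data distribution, LOO is consistent for every prior, and one exact fold and one posterior draw suffice. If they are not, then for any $\delta>0$ there are two fixed discrete priors for which, at every large sample size $n$, exact LOO selects the worse predictor with probability at least $1-\delta$. The estimated and the true difference are then both of order $n$. For a given prior, under a second moment condition, LOO is consistent if and only if the posterior covariance between the normalized importance ratios of two observations vanishes. In an explicit misspecified classification problem the probability of the wrong choice tends to one, and no estimator of predictive performance is consistent for all data distributions.

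## 1 INTRODUCTION

Bayesian models are commonly compared by how well they predict. Let $y=(y_1,\dots,y_n)$ be independent observations from an unknown distribution $p_t$. Any covariates are part of the observation and are left out of the notation. The quantity of interest is the mean *expected log predictive density* (elpd) of the fitted model,

$$
e_n=\overline{\mathrm{elpd}}=\int \log p(\tilde y\mid y)\,p_t(d\tilde y).
$$

For two models A and B we want to know the difference $e_n^D=e_n^A-e_n^B$, and above all its sign.

### 1.1 Leave-one-out cross-validation

LOO estimates $e_n$ by

$$
\hat e_n=\overline{\mathrm{elpd}}_{\rm loo}=\frac1n\sum_{i=1}^n\pi_i,\qquad \pi_i=\log p(y_i\mid y_{-i}),
$$

where $y_{-i}$ is the data without $y_i$ (Vehtari et al., 2017). Write $\langle\cdot\rangle_n$ for the mean under the posterior given $y$, and $r_i(\theta)=1/p(y_i\mid\theta)$ for the importance ratio of observation $i$. Then (Gelfand, 1996)

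$$
\pi_i=-\log\langle r_i\rangle_n. \tag{1}
$$

### 1.2 LOO for Large Data

Magnusson et al. (2020) compute a surrogate $\tilde\pi_i$ for every observation, and the exact $\pi_i$ only on a simple random subsample $\mathcal S$ of size $m$. Their difference estimator

$$
\tilde e_n=\frac1n\sum_{i=1}^n\tilde\pi_i+\frac1m\sum_{i\in\mathcal S}(\pi_i-\tilde\pi_i) \tag{2}
$$

is unbiased for $\hat e_n$. One of their surrogates is importance sampling, possibly truncated, from $S$ posterior draws:

$$
\tilde\pi_i=\log\sum_{s=1}^S\omega_{is}\,p(y_i\mid\theta^{(s)}),\qquad \omega_{is}\ge0,\quad \sum_s\omega_{is}=1. \tag{3}
$$

They prove that $\mathbb E|\tilde e_n-\hat e_n|\to0$ even for $m=S=1$. The proof is for a correctly specified model with a bounded parameter space, under the conditions of the Bernstein–von Mises theorem.

This leaves two questions. Models are compared because they may be wrong, so we need to know how far such a cheap estimator can be trusted. And where it cannot be trusted, we need to know whether exact LOO can.

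### 1.3 Consistency of LOO

Watanabe (2010) proves consistency for analytic models, possibly singular, on compact parameter sets. He also shows that the fluctuations of LOO and of the elpd cancel at order $1/n$. Sivula et al. (2020) study the related miscalibration of the standard error in model comparison. Shao (1993) shows that LOO need not select the smallest correct model. In that failure the loss per observation tends to zero.

For general learning algorithms, stability is a sufficient condition for consistency (Rogers and Wagner, 1978; Bousquet and Elisseeff, 2002). Rahnama Rad et al. (2020) obtain consistency for convex problems in high dimensions. Kearns and Ron (1999) bound the LOO error under a finite VC dimension, also for a Bayesian algorithm. For empirical risk minimization, Mukherjee et al. (2006) relate leave-one-out stability to uniform convergence, and Nachum et al. (2025) give lower bounds for the error of cross-validation. Gastpar et al. (2024) and Luo and Barber (2024) prove limits on evaluating general algorithms.

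We know of no earlier condition on the likelihood that is both necessary and sufficient for Bayesian LOO.

### 1.4 Contributions and Limitations

Our main result, Theorem 1, gives such a condition under two integrability assumptions. If the log-likelihoods are totally bounded in $L^1(p_t)$, the estimator (2) with $m=S=1$ is consistent for the true elpd under every prior. No smoothness, identifiability or correct specification is needed. Otherwise there are priors for which even exact LOO ranks two models in the wrong order, with high probability and by a margin of order $n$.

We also identify the limit of LOO in the failing case (Proposition 2). For a given prior and a square-integrable envelope, we give a necessary and sufficient condition for consistency (Proposition 3). Finally, we give a pair of models for which the wrong choice has limiting probability one (Proposition 5), and show that no estimator is consistent for such a model under all data distributions (Proposition 6).

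Several ingredients come from earlier work. Countably many lucky classifiers were used by Grünwald and Langford (2007) to make a posterior inconsistent. Our limiting posterior weights are those of the random energy model (Derrida, 1981; Ruelle, 1987). Their invariance under independent reweighting, and the accompanying exponential tilt, are studied by Ruzmaikina and Aizenman (2005). The passage to an arbitrary likelihood family uses the subsequence principle (Aldous, 1977). Total boundedness is also the condition for learnability under a fixed distribution (Benedek and Itai, 1991).

The results concern i.i.d. data and accuracy per observation. Apart from the identity in Proposition 3 and Corollary 4, they are asymptotic statements about models that do not change with $n$. The failing priors are discrete and heavy-tailed, and in Theorem 1 they depend on $p_t$. The margin per observation may be small. We do not claim that any commonly used default prior fails.

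## 2 LOO MODEL COMPARISON IN THE LARGE DATA LIMIT

Let $\ell_\theta(y)=\log p(y\mid\theta)$ be finite and jointly measurable, with $\theta$ in an arbitrary measurable space $\Theta$. Priors are proper, and expectations over observations are under $p_t$.

**Definition 1.** An estimator is *consistent* if its difference from $e_n$ tends to zero in probability.

**Definition 2.** The likelihood family is *totally bounded* if for every $\epsilon>0$ there is a finite set $\Theta_\epsilon\subset\Theta$ such that each $\theta\in\Theta$ has some $\theta'\in\Theta_\epsilon$ with $\mathbb E|\ell_\theta-\ell_{\theta'}|\le\epsilon$.

### 2.1 The Dichotomy

We make the following assumptions:

* (i) there is a function $H$ with $\mathbb EH<\infty$ such that $p(y\mid\theta)\le H(y)\,p(y\mid\theta')$ for all $y,\theta,\theta'$, and
* (ii) $\mathbb E|\ell_{\theta_0}|<\infty$ for some $\theta_0\in\Theta$.

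**Theorem 1.** *Assume (i) and (ii).*

*(a) Suppose that the family is totally bounded. Then, for every prior, $e_n$ and $\hat e_n$ converge in mean to the same constant. So does the difference estimator (2) with the surrogate (3), for any fixed $m,S\ge1$ and draws from the exact posterior.*

*(b) Suppose that the family is not totally bounded, and let $\delta>0$. Then there are $c>0$ and two discrete priors A and B on $\Theta$, none depending on $n$, such that for all sufficiently large $n$ the following hold together with probability at least $1-\delta$:*

$$
\hat e_n^A-e_n^A\ge c,\qquad \hat e_n^B-e_n^B\ge c,
$$

$$
\hat e_n^D\,e_n^D<0,\qquad |\hat e_n^D|\ge c,\qquad |e_n^D|\ge c .
$$

*In particular, LOO is consistent for every prior if and only if the family is totally bounded.*

*Proof.* See the supplementary material.

Part (a) applies whenever (i) and (ii) hold, $\Theta$ is a compact metric space, and the likelihood is continuous in $\theta$. It also covers the setting of Magnusson et al. (2020). Their Lipschitz condition on a bounded $\Theta$ gives both (i) and total boundedness, and their other conditions give (ii).

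Part (b) can apply with a single real parameter. Take the regression model $N(\sin\theta x,1)$ with $\theta\in\mathbb R$, where $x$ is uniform on $[0,2\pi]$ and the response is independent standard normal noise. Assumptions (i) and (ii) hold, and the log-likelihoods for $\theta=1,2,\dots$ are uniformly separated in $L^1$.

*Remark.* The usual standard error gives no warning in case (b). Since $|\pi_i^A-\pi_i^B|\le\log H(y_i)$, the reported standard error of $\hat e_n^D$ is $O_P(n^{-1/2})$. The wrong model therefore wins by at least order $\sqrt n$ standard errors. Subsampling cannot restore convergence in mean either. By unbiasedness and Jensen's inequality, $\mathbb E|\tilde e_n-e_n|\ge\mathbb E|\hat e_n-e_n|$ for every surrogate and every $m$.

### 2.2 The Limit of LOO When It Fails

Let $\nu$ be a random probability measure on $\mathbb R$ that is not almost surely a point mass. Assume that $\mathbb EH_\nu<\infty$, where $\log H_\nu$ is the diameter of $\{0\}\cup\operatorname{supp}\nu$. Write $\nu^t(du)\propto e^{tu}\nu(du)$, and fix $0<\alpha\le1/2$.

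Given $\nu$, let $U_1,U_2,\dots$ be i.i.d. from $\nu$, and let $U_1',U_2',\dots$ be i.i.d. from $\nu^\alpha$. For a probability vector $w$ put

$$
g(w)=\mathbb E\log\sum_kw_ke^{U_k},\qquad \lambda(w)=-\mathbb E\log\sum_kw_ke^{-U_k'} .
$$

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process, and define the Poisson–Dirichlet weights

$$
w^*_k=\Gamma_k^{-1/\alpha}\Big/\sum_l\Gamma_l^{-1/\alpha}. \tag{4}
$$

**Proposition 2.** *Let $\Theta=\{1,2,\dots\}$ with prior $p(j)\propto j^{-1/\alpha}$. Suppose that the log-likelihoods $(\ell_j(y_1))_{j\ge1}$ have the law of $(U_j)_{j\ge1}$. Then*

$$
(e_n,\hat e_n)\to\bigl(g(w^*),\lambda(w^*)\bigr)\quad\text{in distribution.}
$$

*If two models place this prior on the even and on the odd indices respectively, the convergence holds jointly, with independent copies of $w^*$.*

*Proof.* See the supplementary material.

The posterior settles on a few parameter values that have been lucky on the whole data set. Their log-likelihoods follow $\nu^\alpha$ on the observed data but $\nu$ on new data, and removing one observation does not undo this.

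The reversal comes from the runner-up values. They raise the elpd, which is built from an arithmetic mean of likelihoods. They lower the LOO score, which by (1) is built from a harmonic mean.

### 2.3 A Criterion for a Given Prior

A family that is not totally bounded still has priors for which LOO is consistent. To describe them, put

$$
I_n=\log\frac{\langle r_1r_2\rangle_n}{\langle r_1\rangle_n\langle r_2\rangle_n},\qquad 
v_n=\mathbb E\,\frac1{n-1}\sum_{i=1}^n(\pi_i-\hat e_n)^2 .
$$

Here $e^{I_n}-1$ is the posterior covariance of two normalized importance ratios, and $v_n/n$ is the mean of the usual squared standard error.

**Proposition 3.** *In place of (i) and (ii), assume that $|\ell_\theta(y)|\le B(y)$ for all $\theta$, with $\mathbb EB^2<\infty$. For every prior there are numbers $R_n$ with $|R_n|\le2\mathbb EB^2$ such that, for $n\ge2$,*

$$
\mathbb E(\hat e_n-e_n)^2=\frac{v_n}{n}+\mathbb EI_{n+1}^2+R_n-R_{n-1}. \tag{5}
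$$

*LOO is consistent if and only if $I_n\to0$ in probability. Both statements also hold for the comparison of two such models, with all scores and $I_n$ replaced by differences, and $B$ by the sum of the envelopes.*

*Proof.* See the supplementary material.

The last two terms of (5) telescope. Summed over a range of sample sizes, the usual squared standard error thus misses a nonnegative term, up to a boundary effect. This supports the observation of Magnusson et al. (2020) that it tends to be optimistic. Equation (5) is a fixed-sample relative of the isometry for the Kabanov–Skorohod integral on Poisson space (Last, 2016).

When the model generates the data, the missing term is small on average for every prior.

**Corollary 4.** *Suppose that $|\ell_\theta(y)|\le b$ for all $\theta$ and $y$, and that the data are generated by the model with a parameter drawn from the prior. With the expectation also taken over this parameter, for every $N\ge1$,*

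$$
\frac1N\sum_{n=N+1}^{2N}\mathbb E(\hat e_n-e_n)^2\le\frac{6b^2+4be^{2b}}N .
$$

*Proof.* See the supplementary material.

## 3 EXAMPLE

Each observation consists of a label $y\in\{1,2,3\}$ and covariates $x_1,x_2,\dots$ with values in the same set. The model states that one unknown covariate predicts the label:

$$
p(y\mid x,j)=\begin{cases}16/18,&y=x_j,\\ 1/18,&y\ne x_j,\end{cases}\qquad p(j)\propto j^{-2}. \tag{6}
$$

All log scores are bounded, and importance ratios vary by a factor of at most 16.

### 3.1 Model Comparison

**Proposition 5.** *Let the label and all covariates be independent and uniform. Let A be model (6) applied to the even covariates, and B the same model applied to the odd covariates. Then:*

*(a) for each model, $\hat e_n+e_n\to2\log(2/9)$ in probability;*

*(b) $(e_n^D,\hat e_n^D)\to(Z,-Z)$ in distribution, where $Z$ has no atoms, so LOO selects the model with the lower elpd with probability tending to one;*

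*(c) there is $c>0$ such that $\liminf_n\mathbb P(\hat e_n^A\ge-\log3+c)>0$.*

*Proof.* See the supplementary material.

The true model has score $-\log 3$. By (c), LOO prefers A even to the true model, by a margin of order $n$, with a probability that does not vanish. Part (a) is a cancellation of the kind found by Watanabe (2010), now at order one. The constants in (6) were chosen to make it exact, whereas Theorem 1(b) needs no tuning of the likelihood.

### 3.2 Other Estimators

For this particular $p_t$, part (a) shows how to correct LOO. No correction works for all $p_t$, even with the model known and unlimited computation.

**Proposition 6.** *There is an absolute constant $c>0$ with the following property. For model (6) and any sequence of estimators $\check e_n(y_1,\dots,y_n)$, there is a fixed distribution $p_t$ such that*

$$
\limsup_{n\to\infty}\mathbb P\bigl(|\check e_n-e_n|\ge c\bigr)\ge c .
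$$

*Proof.* See the supplementary material.

## 4 Conclusions

Under assumptions (i) and (ii), total boundedness decides whether Bayesian LOO is consistent for all priors. When it holds, the cheapest subsampling estimator is already consistent. When it fails, some priors make exact LOO reverse the ranking of two models while reporting overwhelming evidence.

For a given prior, consistency depends on the covariance *between* the importance ratios of different observations. Diagnostics for the tails of individual ratios address the accuracy with which LOO is computed, which is a separate matter. A small held-out sample still gives a valid estimate for the posterior that excludes it.

Two questions remain. The first is which standard priors on large families satisfy the criterion of Proposition 3. The second arises because the proof of Proposition 6 uses a sparse sequence of sample sizes. We do not know whether some estimator is consistent for every bounded Bayesian model along a set of sample sizes of density one.

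---

# SUPPLEMENTARY MATERIAL

## Proofs

We use four classical results.

* *Ramsey's theorem.* If the $k$-element subsets of an infinite set are given finitely many colors, some infinite subset has all its $k$-element subsets of one color.
* *Ryll-Nardzewski's theorem* (Kallenberg, 2002). An infinite sequence of real random variables whose law is unchanged by passing to subsequences is i.i.d. given a random probability measure.
* *The Poisson limit theorem* (Kallenberg, 2002). For each $n$ let $T_1,T_2,\dots$ be independent positive variables. Suppose that $\sup_j\mathbb P(T_j\le x)\to0$ and $\sum_j\mathbb P(T_j\le x)\to x$ for all $x>0$. Then, for each $k$, the $k$ smallest of them converge in distribution to $(\Gamma_1,\dots,\Gamma_k)$.
* *Strassen's theorem* (Strassen, 1965). Two laws on $\mathbb R^k$ at Prokhorov distance less than $\epsilon$ have a coupling in which the vectors are within $\epsilon$ with probability at least $1-\epsilon$. We use the maximum norm.

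For a probability vector $w$ and a bounded sequence $u$, put $K(w,u)=\log\sum_jw_je^{u_j}$. If $\sup_ju_j-\inf_ju_j\le\log H$, then

$$
|K(w,u)-K(w',u)|\le H\|w-w'\|_1,\qquad |K(w,u)-K(w,u')|\le\|u-u'\|_\infty. \tag{7}
$$

Consider a discrete prior with posterior weights $W$, and let $\ell(y)$ be the sequence of log-likelihoods of an observation. By (1),

$$
e_n=\int K(W,\ell(\tilde y))\,p_t(d\tilde y),\qquad \hat e_n=-\frac1n\sum_{i=1}^nK(W,-\ell(y_i)). \tag{8}
$$

### Proof of Theorem 1(a)

Let $L(\theta)=\mathbb E\ell_\theta$ and $\hat L_n(\theta)=n^{-1}\sum_i\ell_\theta(y_i)$. By (i), $|\ell_\theta-\ell_{\theta'}|\le\log H$. Together with (ii), this gives the log-likelihoods an integrable envelope.

*Step 1: the posterior does not overfit.* We show that

$$
\mathbb E\langle|\hat L_n-L|\rangle_n\to0. \tag{9}
$$

Fix $\epsilon,b,t>0$. For each $\theta$ let $\theta'$ be the first point of $\Theta_\epsilon$ within distance $\epsilon$, and put

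$$
D_\theta=|\ell_\theta-\ell_{\theta'}|\,1\{\log H\le b\}.
$$

Since $0\le D_\theta\le b$ and $\mathbb ED_\theta\le\epsilon$, we have $\log\mathbb Ee^{tD_\theta}\le t\epsilon e^{tb}$.

The density of the posterior with respect to the prior is at most $\prod_iH(y_i)$. Its Kullback–Leibler divergence KL from the prior is therefore at most $\sum_i\log H(y_i)$. Apply the entropy inequality

$$
\langle f\rangle_n\le \mathrm{KL}+\log\int e^{f(\theta)}p(d\theta)
$$

to $f(\theta)=t\sum_iD_\theta(y_i)$. Taking expectations and using Jensen's inequality gives

$$
\mathbb E\Bigl\langle\frac1n\sum_iD_\theta(y_i)\Bigr\rangle_n\le\frac{\mathbb E\log H}t+\epsilon e^{tb}.
$$

The law of large numbers holds in mean, uniformly on the finite set $\Theta_\epsilon$. Hence

$$
\limsup_n\mathbb E\langle|\hat L_n-L|\rangle_n\le\mathbb E\bigl[\log H\,1\{\log H>b\}\bigr]+\frac{\mathbb E\log H}t+\epsilon e^{tb}+\epsilon .
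$$

Letting $\epsilon\to0$ and then $b,t\to\infty$ proves (9).

*Step 2: the common limit.* Let $L^*$ be the essential supremum of $L$ under the prior. Put $a_n=\mathbb E\langle\hat L_n\rangle_n$ and $b_n=\mathbb E\langle L\rangle_n$, and note that $\langle L\rangle_n\le L^*$.

The set $F=\{L>L^*-\epsilon\}$ has positive prior mass. Nonnegativity of KL and Jensen's inequality give

$$
n\langle\hat L_n\rangle_n\ge\log\int e^{n\hat L_n}\,p(d\theta)\ge\log p(F)+n\int\hat L_n\,p(d\theta\mid F).
$$

Thus $\liminf a_n\ge L^*$. By (9), both $a_n$ and $b_n$ tend to $L^*$. It follows that $\langle L\rangle_n$ and $\langle\hat L_n\rangle_n$ tend to $L^*$ in mean.

The log density of $p(\theta\mid y)$ with respect to $p(\theta\mid y_{-i})$ is $\ell_\theta(y_i)-\pi_i$. The corresponding divergence is

$$
\kappa_i=\langle\ell_\theta(y_i)\rangle_n-\pi_i\ge0 .
$$

Jensen's inequality gives $\mathbb E\pi_i\ge b_{n-1}$, so $\mathbb E\kappa_i\le a_n-b_{n-1}\to0$. Therefore

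$$
\hat e_n=\langle\hat L_n\rangle_n-\frac1n\sum_i\kappa_i\to L^*\quad\text{in mean.}
$$

Similarly, $e_n\ge\langle L\rangle_n$ and $\mathbb Ee_n=\mathbb E\hat e_{n+1}\le a_{n+1}$. So $\mathbb E|e_n-\langle L\rangle_n|\le a_{n+1}-b_n\to0$, and $e_n\to L^*$ in mean.

*Step 3: the surrogate.* The posterior mean of the negative part of $\ell_\theta(y_i)-\pi_i$ is at most the total variation distance between the two posteriors, because $\log x\le x-1$. By Pinsker's inequality,

$$
\langle|\ell_\theta(y_i)-\pi_i|\rangle_n\le\kappa_i+\sqrt{2\kappa_i}.
$$

The surrogate (3) lies between the smallest and the largest of the $S$ values $\ell_{\theta^{(s)}}(y_i)$. Consequently

$$
\mathbb E|\tilde e_n-\hat e_n|\le\frac2n\sum_i\mathbb E|\tilde\pi_i-\pi_i|\le2S\Bigl(\mathbb E\kappa_1+\sqrt{2\mathbb E\kappa_1}\Bigr)\to0. \qquad\square
$$

### Proof of Proposition 2

Write $U_{ij}=\ell_j(y_i)$. The rows of this array are independent, and row $i$ is i.i.d. given a copy $\nu_i$ of $\nu$. Put

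$$
\varphi(\nu)=\log\int e^{\alpha u}\nu(du),\qquad M_j=\exp\sum_{i=1}^n\bigl(\alpha U_{ij}-\varphi(\nu_i)\bigr),\qquad T_j=\frac j{M_j}. \tag{10}
$$

The posterior weights satisfy $W_j\propto T_j^{-1/\alpha}$. Given the $\nu_i$, the $M_j$ are i.i.d. with mean one, and $M_j$ is the density of $\bigotimes_i\nu_i^\alpha$ with respect to the law of column $j$.

*Step 1: the weights.* Since $\nu$ is not almost surely a point mass, $\mathbb E\varphi(\nu)>\alpha\,\mathbb EU_1$. The strong law gives $M_1\to0$ almost surely.

Let $\mathbb P'$ and $\mathbb E'$ denote conditioning on $(\nu_i)_{i\ge1}$. For almost every such sequence and every $x>0$,

$$
\sup_j\mathbb P'(T_j\le x)=\mathbb P'(xM_1\ge1)\to0,\qquad \sum_j\mathbb P'(T_j\le x)=\mathbb E'\lfloor xM_1\rfloor\to x. \tag{11}
$$

The second limit holds because $0\le xM_1-\lfloor xM_1\rfloor\le\min(1,xM_1)$. Next, $\sum_{j\ge s}j^{-2}\le2/s$ for all $s>0$, so

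$$
\mathbb E'\sum_jT_j^{-2}\,1\{T_j\ge x\}=\mathbb E'\Bigl[M_1^2\sum_{j\ge xM_1}j^{-2}\Bigr]\le\frac2x. \tag{12}
$$

For $T_j\ge1$ we have $T_j^{-1/\alpha}\le T_j^{-2}$. By the Poisson limit theorem and (12), the decreasing rearrangement of $(T_j^{-1/\alpha})$ converges in distribution, in $\ell^1$, to $(\Gamma_k^{-1/\alpha})$. Hence the ranked posterior weights converge in distribution to $w^*$.

Models on disjoint sets of columns are conditionally independent, and the limit law does not depend on the $\nu_i$. Their limits are therefore independent.

For later use, $\sum_jT_j^{-1/\alpha}$ has a positive and finite limit in distribution, so

$$
\frac1n\log\sum_jj^{-1/\alpha}\exp\Bigl(\sum_iU_{ij}\Bigr)\to\frac{\mathbb E\varphi(\nu)}\alpha>\mathbb EU_1\quad\text{in probability.} \tag{13}
$$

*Step 2: the scores.* The functions $g$ and $\lambda$ are symmetric, and by (7) they are Lipschitz in $\ell^1$ with constant $\mathbb EH_\nu$. By (8), $e_n=g(W)$. It remains to show that $\hat e_n-\lambda(W)\to0$ in probability.

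Fix $k$, $x$ and $\eta>0$. Call an $n\times k$ array with rows $u_i$ *atypical* if

$$
\Bigl|-\frac1n\sum_iK(v,-u_i)-\lambda(v)\Bigr|>\eta
$$

for some probability vector $v$ of length $k$. Let $\beta_n$ be the probability of this event when the rows are independent copies of $(U_1',\dots,U_k')$. The law of large numbers on a finite net of the simplex, together with (7), gives $\beta_n\to0$.

Count the ordered $k$-tuples of distinct columns that form an atypical array and all have $T_j\le x$. The columns are exchangeable, and $T_j\le x$ means $j\le xM_j$. The expected count is thus at most

$$
\mathbb E\Bigl[\prod_{a=1}^k\lfloor xM_a\rfloor\;1\{\text{columns }1,\dots,k\text{ are atypical}\}\Bigr]\le x^k\beta_n\to0 .
$$

The inequality is the change of measure by $M_1\cdots M_k$.

By Step 1 we can choose $k$, and then $x$, so that the following holds with probability at least $1-\eta$ for all large $n$: the $k$ heaviest columns have $T_j\le x$ and carry posterior mass at least $1-\eta$. Outside a further event of vanishing probability, these columns are not atypical. Renormalizing $W$ on them changes it by at most $2\eta$ in $\ell^1$. By (7) and (8),

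$$
|\hat e_n-\lambda(W)|\le\eta+2\eta\Bigl(\frac1n\sum_iH_{\nu_i}+\mathbb EH_\nu\Bigr).
$$

Since $\eta$ is arbitrary, the proof is complete. $\square$

### Proof of Theorem 1(b)

Subtract $\ell_{\theta_0}$ from every log-likelihood. This leaves posteriors and model differences unchanged, and by (ii) it changes $\hat e_n-e_n$ by a term that tends to zero in mean. We may thus assume that $\{0\}\cup\{\ell_\theta(y):\theta\in\Theta\}$ has diameter at most $\log H(y)$.

*Step 1: an exchangeable limit.* There are $\epsilon>0$ and a sequence $\theta_j$ with $\mathbb E|\ell_{\theta_j}-\ell_{\theta_l}|\ge\epsilon$ for $j\ne l$.

For each $k$, the laws of the vectors $(\ell_{\theta_{j_1}},\dots,\ell_{\theta_{j_k}})$ with $j_1<\dots<j_k$ form a tight family. They can therefore be covered by finitely many Prokhorov balls of any given radius. Color each $k$-element set by a ball that contains its law. Ramsey's theorem and a diagonal argument give a subsequence along which, for every $k$, these laws converge as $j_1\to\infty$, uniformly in $j_2,\dots,j_k$.

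The limit laws are consistent under deletion of any coordinate. By Ryll-Nardzewski's theorem they are the marginals of a sequence $(U_j)$ that is i.i.d. given some random measure $\nu$.

Put $L_0=\mathbb EU_1$. Uniform integrability gives $\mathbb E\ell_{\theta_j}\to L_0$ and $\mathbb E|U_1-U_2|\ge\epsilon$. In particular, $\nu$ is not almost surely a point mass. Fatou's lemma gives

$$
\mathbb E\exp\operatorname{diam}\{0,U_1,\dots,U_k\}\le\mathbb EH ,
$$

and letting $k\to\infty$ gives $\mathbb EH_\nu\le\mathbb EH$. So $\nu$ satisfies the conditions of Section 2.2.

*Step 2: the choice of $\alpha$.* Put $L_1=\mathbb EU_1'$ and

$$
X(w)=g(w)-L_0,\qquad Y(w)=L_1-\lambda(w).
$$

We claim that there are constants $c_0,C_0>0$, not depending on $\alpha\in(0,1/2]$, such that for every decreasing probability vector $w$,

$$
c_0(1-w_1)\le X(w),\,Y(w)\le C_0(1-w_1),\qquad L_1-L_0\ge c_0\alpha. \tag{14}
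$$

The quantities $X$ and $Y$ are the expectations of the nonnegative Jensen gap

$$
K(w,u)-\bar u,\qquad \bar u=\sum_kw_ku_k,
$$

for $u=U$ and $u=-U'$ respectively. The gap vanishes at $w=(1,0,\dots)$. By (7) it is Lipschitz in $w$ with constant $H_\nu+\log H_\nu$. This gives the upper bounds, with $C_0=4\mathbb EH_\nu$.

For the lower bounds, choose $b$ with $\mathbb E[\operatorname{Var}(\nu)1\{H_\nu\le b\}]>0$. On the event $H_\nu\le b$ we have two facts.

* The density of $\nu^t$ with respect to $\nu$ is at least $1/b$ for $0\le t\le1$. Hence $\operatorname{Var}(\nu^t)\ge\operatorname{Var}(\nu)/b$.
* By Taylor's theorem, the Jensen gap is at least $c_b\sum_kw_k(u_k-\bar u)^2$, where $c_b>0$ depends only on $b$.

For i.i.d. $u_k$, the mean of this last sum is $(1-\sum_kw_k^2)\operatorname{Var}(u_1)$, and $1-\sum_kw_k^2\ge1-w_1$. This gives the lower bounds on $X$ and $Y$. Finally, $L_1-L_0=\mathbb E\int_0^\alpha\operatorname{Var}(\nu^t)\,dt$, which completes the proof of (14).

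Let $\Delta=1-w_1^*$ and $\rho=(\Gamma_1/\Gamma_2)^{1/\alpha}$. By (4),

$$
\frac\rho2\le\Delta\le\rho\sum_{k\ge2}(\Gamma_2/\Gamma_k)^2 .
$$

Hence $\alpha\log\Delta\to\log(\Gamma_1/\Gamma_2)$ almost surely as $\alpha\to0$. For two independent copies $\Delta_A$ and $\Delta_B$, these limits are negative and almost surely different. We can therefore fix $\alpha$ so small that, with probability greater than $1-\delta/2$,

$$
2C_0\max(\Delta_A,\Delta_B)<c_0\alpha,\qquad C_0\min(\Delta_A,\Delta_B)<c_0\max(\Delta_A,\Delta_B).
$$

On this event, (14) shows that $\lambda-g=L_1-L_0-X-Y$ is positive for both copies. It also shows that the copy with the larger $\Delta$ has strictly larger $X$ and strictly larger $Y$. That copy thus has the larger $g$ and the smaller $\lambda$.

Choose $c>0$ so that these four inequalities hold with margin greater than $2c$, with probability greater than $1-\delta$. This describes an open subset of $\mathbb R^4$. By the portmanteau theorem, it now suffices to construct priors whose scores have the joint limit of Proposition 2.

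*Step 3: the priors.* Let $3\tau=\mathbb E\varphi(\nu)/\alpha-L_0>0$ and $N_n=2^{n^2}$. By Step 1 and Strassen's theorem, we can thin the sequence $\theta_j$ so that:

* $\mathbb E\ell_{\theta_j}\le L_0+\tau$ for all $j$, and
* for every $n$, the vector $(\ell_{\theta_j}(y_1))_{n\le j\le N_n}$ has a coupling with $(U_j)_{n\le j\le N_n}$ in which all coordinates agree to within $n^{-2}$, with probability at least $1-n^{-2}$.

For the second property it is enough to take the $n$th retained term far enough out, since the convergence in Step 1 is uniform in the later indices.

Let prior A give $\theta_{2j}$ mass proportional to $j^{-1/\alpha}$, and let prior B do the same for $\theta_{2j-1}$.

Fix $n$ and couple the $n$ rows independently. This gives the actual array $\ell_{\theta_j}(y_i)$ and an array $U_{ij}$ as in Proposition 2. With probability at least $1-1/n$, they agree to within $n^{-2}$ on all columns in the window $n\le j\le N_n$.

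We next bound the unnormalized posterior weight outside the window, for either model and either array. The entries have means at most $L_0+\tau$ and an envelope with an exponential moment. By Chernoff's bound, each column sum exceeds $n(L_0+2\tau)$ with probability at most $e^{-c'n}$, where $c'>0$ does not depend on the column. So, with probability tending to one, the columns $j<n$ have total weight at most $ne^{n(L_0+2\tau)}$. The columns $j>N_n$ have total weight at most $4N_n^{-1}e^{O_P(n)}$.

By (13), the total weight in the array $U_{ij}$ is $e^{n(L_0+3\tau+o_P(1))}$. The window thus carries all but a vanishing fraction of it. Within the window, the weights in the two arrays differ by factors between $e^{-1/n}$ and $e^{1/n}$. So the window also carries all but a vanishing fraction of the actual posterior, and the $\ell^1$ distance between the two posteriors tends to zero in probability.

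By (7) and (8), restricting both posteriors to the window changes their scores by $o_P(1)$. After this restriction, (7) shows that the two values of $\hat e_n$ differ by $o_P(1)$.

For $e_n$, apply the same coupling to a new observation. The event on which it fails has probability at most $n^{-2}$. Its contribution to the integral in (8) tends to zero, uniformly in the weights, because both envelopes are integrable.

The scores of the actual models therefore have the joint limit of Proposition 2. $\square$

### Proof of Proposition 3 and Corollary 4

We expand the squared error into cross moments, as Rogers and Wagner (1978) do, and then use a symmetry of Bayesian updating.

Let $\mathcal D$ be a sample of size $s$, and let $z,z'$ be two further observations. Put

$$
a=\log p(z\mid\mathcal D),\qquad a'=\log p(z'\mid\mathcal D),\qquad I=\log p(z,z'\mid\mathcal D)-a-a' .
$$

The symmetry is that the same $I$ describes both updates:

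$$
\log p(z\mid\mathcal D,z')=a+I,\qquad \log p(z'\mid\mathcal D,z)=a'+I .
$$

Writing each term as a ratio of marginal likelihoods shows that $I$ is $I_{s+2}$ for the data $(z,z',\mathcal D)$. Define

$$
P_s=\mathbb E(a+I)(a'+I),\qquad Q_s=\mathbb E\,a(a'+I),\qquad C_s=\mathbb E\,aa'=\mathbb Ee_s^2 .
$$

Each is at most $\mathbb EB^2$ in absolute value. Since $\mathbb E\,aI=\mathbb E\,a'I$, we have

$$
P_s-2Q_s+C_s=\mathbb EI_{s+2}^2 .
$$

At sample size $n$, exchangeability gives $\mathbb E\pi_1\pi_2=P_{n-2}$ and $v_n=\mathbb E\pi_1^2-\mathbb E\pi_1\pi_2\le2\mathbb EB^2$. Therefore

$$
\mathbb E\hat e_n^2=P_{n-2}+\frac{v_n}n,\qquad \mathbb E\hat e_ne_n=Q_{n-1},\qquad \mathbb Ee_n^2=C_n .
$$

This proves (5) with $R_n=C_n-P_{n-1}$.

The envelope makes $(\hat e_n-e_n)^2$ and $I_n^2$ uniformly integrable. For both sequences, convergence to zero in probability is thus the same as convergence in $L^2$.

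*Sufficiency.* Suppose that $I_n\to0$ in $L^2$. Then $P_s-C_s\to0$. Moreover, $e_{s+1}-e_s$ is a conditional expectation of $I$, so $C_{s+1}-C_s\to0$. Hence $R_n\to0$, and (5) gives consistency.

*Necessity.* Suppose that LOO is consistent. Then $\mathbb E\hat e_{n+1}^2-C_{n+1}\to0$, so $R_n=C_n-C_{n+1}+o(1)$. With $d_n=C_{n+1}-C_n$, equation (5) becomes

$$
0\le\mathbb EI_{n+1}^2=d_n-d_{n-1}+o(1). \tag{15}
$$

If $d_n\ge\eta>0$ infinitely often, (15) gives arbitrarily long runs after such indices on which $d_l\ge\eta/2$. If $d_n\le-\eta$ infinitely often, it gives arbitrarily long runs before such indices on which $d_l\le-\eta/2$. Either case contradicts the boundedness of $C_n$. So $d_n\to0$, and (15) gives $\mathbb EI_n^2\to0$.

The two update formulas are linear in the log scores, so the whole argument applies to the difference of two models.

*The corollary.* Average (5) over the parameter. Given $\mathcal D$, the pair $(z,z')$ now has the joint predictive distribution, so $\mathbb Ee^{-I}=1$. Since $|I|\le2b$, we have $e^{-I}-1+I\ge e^{-2b}I^2/2$. Hence

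$$
\mathbb EI_{s+2}^2\le2e^{2b}\,\mathbb EI_{s+2}=2e^{2b}(\mathbb Ee_{s+1}-\mathbb Ee_s).
$$

Sum (5) over $N<n\le2N$. The terms $v_n/n$ contribute at most $2b^2$, the terms $\mathbb EI_{n+1}^2$ at most $4be^{2b}$, and the terms $R_n-R_{n-1}$ at most $4b^2$. $\square$

### Proof of Proposition 5

After adding $\log18$, the log-likelihoods are $U_j=\xi_j\log16$, where the indicators $\xi_j=1\{x_j=y\}$ are i.i.d. Bernoulli$(1/3)$. Proposition 2 applies with a nonrandom $\nu$ and $\alpha=1/2$.

The tilt multiplies the odds of a match by $16^{1/2}=4$, so the match probability under $\nu^\alpha$ is $2/3$. Thus $-U_j'$ has the law of $U_j-\log16$, and

$$
\lambda(w)=\log16-g(w),\qquad g(w)=\mathbb E\log\Bigl(1+15\sum_kw_k\xi_k\Bigr).
$$

Restoring the constants gives $\hat e_n+e_n\to\log16-2\log18=2\log(2/9)$, which is (a).

The limit in (b) holds with $Z=g(w^{*A})-g(w^{*B})$, for independent copies of $w^*$. It suffices to show that $g(w^*)$ has no atoms.

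Given $\Gamma_2,\Gamma_3,\dots$, the point $\Gamma_1$ is uniform on $(0,\Gamma_2)$. So $w^*=(u,(1-u)w')$, where $w'=(w'_k)_{k\ge2}$ is fixed and $u$ has no atoms. On this segment $g$ is strictly concave in $u$, because $\xi_1-\sum_{k\ge2}w_k'\xi_k$ is not almost surely zero. It therefore takes each value at most twice, which proves (b).

As $w_1\to1$, the limiting LOO score $\lambda(w)-\log18$ tends to $\log(16^{2/3}/18)$. This exceeds $-\log3$, since $16^2>6^3$. The event $w_1^*>1-\eta$ has positive probability for every $\eta>0$, which proves (c). $\square$

### Proof of Proposition 6

We draw $p_t$ at random so that, at infinitely many sample sizes, the data leave it uncertain whether a heavily weighted covariate is informative or only lucky.

*The distributions.* For a set $F$ of positive integers, define $p_F$ as follows. The label is uniform, and the covariates are independent given the label. Covariate $j$ equals the label with probability $q=\sqrt2-1$ if $j\in F$, and with probability $1/3$ otherwise. Its other two values are equally likely. Write $\mathbb E_0$ and $\mathbb P_0$ for the case $F=\emptyset$.

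If covariate $j$ matches $V_j$ of the $n$ labels, the variables in (10) are

$$
M_j=4^{V_j}2^{-n}\le2^n,\qquad T_j=j/M_j,
$$

and the posterior of model (6) is $W_j\propto T_j^{-2}$.

Since $2q/(1-q)=\sqrt2$, the likelihood ratio of column $j$ for $j\in F$ against $j\notin F$ is proportional to $M_j^{1/4}$. It therefore equals

$$
\gamma^{-n}M_j^{1/4},\qquad \gamma=\frac{2^{1/4}+2\cdot2^{-1/4}}3<1 .
$$

Let $n_1<n_2<\cdots$ be chosen below. Put $h_0=0$ and $h_k=2^{n_k+1}$, and call $(h_{k-1},h_k]$ block $k$. Include the indices in $F$ independently, with odds $\gamma^{n_k}j^{-1/4}$ for $j$ in block $k$.

Under the joint law of $F$ and the data, the $T_j$ are independent. The events $\{j\in F\}$ are conditionally independent given the data.

Take $n=n_k$. The conditional odds of $j\in F$ equal $T_j^{-1/4}$ in block $k$, and are at most $T_j^{-1/4}$ in later blocks. For $j>h_{k-1}$, the density of column $j$ with respect to its law under $\mathbb P_0$ thus lies between $(1+\gamma^n)^{-1}$ and $1+T_j^{-1/4}$.

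*An uncertain heavy covariate.* In the following four estimates $n=n_k\to\infty$ with $h_{k-1}$ fixed. They hold uniformly in the later choices $n_{k+1},n_{k+2},\dots$.

1. For $j\le h_{k-1}$ we have $M_j\to0$ in probability, since both match probabilities are below $1/2$. So $\sum_{j\le h_{k-1}}T_j^{-2}<1/4$ with probability tending to one.

2. Since $\mathbb E_0M_1=1$,
$$
\sum_{j>h_{k-1}}\mathbb P(T_j<1)\le\mathbb E_0\sum_{j<M_1}\bigl(1+(M_1/j)^{1/4}\bigr)\le\frac73 .
$$
Each term on the left is at most $\mathbb P_0(M_1>1)+\gamma^n$, which tends to zero.

3. By (11) and the lower bound on the density,
$$
\sum_{j>h_{k-1}}\mathbb P(1\le T_j\le2)\ge1-o(1).
$$

4. By (12) and the upper bound on the density, $\sum_{j>h_{k-1}}T_j^{-2}1\{T_j\ge1\}$ has mean at most 4. It exceeds 100 with probability at most $0.04$.

By independence and estimates 2 and 3, the probability that no $j>h_{k-1}$ has $T_j<1$, while some such $j$ has $T_j\in[1,2]$, is at least

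$$
e^{-7/3}(1-e^{-1})-o(1)>0.061-o(1).
$$

We can therefore choose the $n_k$ recursively so that the following event $\mathcal E_k$ has probability at least $0.02$:

$$
\sum_jT_j^{-2}\le101,\quad\text{and some }j>h_{k-1}\text{ has }T_j\in[1,2].
$$

This event depends only on the data. On $\mathcal E_k$, let $J$ be the first such index. Then $J\le2M_J\le h_k$, so $J$ lies in block $k$. Its posterior weight satisfies $W_J\ge1/404$. The conditional odds of $J\in F$ lie in $[2^{-1/4},1]$, so both possibilities have conditional probability at least $0.45$.

*The estimation error.* For given data and $F$,

$$
e_n=\mathbb E\log\Bigl(1+15\sum_jW_j\xi_j\Bigr)-\log18,
$$

where the expectation is over independent Bernoulli variables $\xi_j$ with mean $q$ for $j\in F$ and $1/3$ otherwise. With the rest of $F$ fixed, including $J$ raises $e_n$ by at least

$$
\Bigl(q-\frac13\Bigr)\frac{15}{16}\,W_J>10^{-4}.
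$$

The estimator depends only on the data. So it is off by at least $5\cdot10^{-5}$ under one of the two possibilities. For every $k$, this gives

$$
\mathbb E_F\,\mathbb P_{p_F}\bigl(|\check e_{n_k}-e_{n_k}|\ge5\cdot10^{-5}\bigr)\ge0.02\cdot0.45=0.009 .
$$

By the reverse Fatou lemma, there is a fixed $F$ for which the upper limit of these probabilities is at least $0.009$. Taking $p_t=p_F$ and $c=5\cdot10^{-5}$ completes the proof. $\square$
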